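\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand*{\paragraph}[1]{\par\smallskip\noindent{\bf #1}\ }

\begin{document}

\title{MPLP++: A Short Proof of Convergence to Node-Edge Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
MPLP++ is a dual block-coordinate ascent solver for MAP inference in pairwise graphical models. Its main guarantee, stated by Tourani, Shekhovtsov, Rother and Savchynskyy, is convergence to node-edge agreement. We prove this theorem in about a page, from the update formulas and the pigeonhole principle. The proof needs no limit points, no continuity and no bound on the iterates. It also gives more: the violation of node-edge agreement is at most a constant times the dual improvement over a fixed number of subsequent iterations, and so is summable. The edge order may change between iterations, and the same proof covers MPLP.
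\end{abstract}

\section{Introduction}

Dual block-coordinate ascent (BCA) is a standard way to compute lower bounds for maximum a posteriori (MAP) inference in discrete graphical models. The dual objective is not smooth, so BCA may miss its maximum. What one expects instead is \emph{node-edge agreement}: the locally cheapest labels and label pairs should contain a non-empty arc-consistent subset. Even this depends on which block optimizer is chosen, and requires a proof.

Tourani et al.~\cite{mplppp} introduced MPLP++, which combines the edge-wise scheme of MPLP~\cite{mplp} with the handshake operation of~\cite{dmm}. Their Theorem~1 states that it converges to node-edge agreement. Their argument passes through nine lemmas on continuity, boundedness and the sets of minimizers, and ends with a repeated extraction of subsequences.

\paragraph{Contribution}
We give a direct proof of that theorem. We follow the set of labels and label pairs that are optimal up to a threshold, and divide the threshold by four at each update. As long as the threshold is at least the dual improvement, this set can only shrink, and it is consistent on the edge just updated. Being finite, it stays the same throughout some iteration, and is then consistent on all edges. The argument applies to the iterates themselves, so no passage to a limit point is needed. Complete proofs, which use no outside results, are in Appendix~\ref{sec:proofs}.

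\section{Related work}

The usual analysis of BCA has two stages. A combinatorial stage follows the sets of exact minimizers while the dual value is exactly constant. A topological stage transfers the conclusion to an actual run through its limit points. This is the route taken by Kolmogorov for TRW-S and SRMP~\cite{trws,srmp} and by Schlesinger and Antoniuk for diffusion~\cite{diffusion}. It is followed in~\cite{mplppp} and presented as a general scheme by Savchynskyy~\cite[\S8.4]{book}. Werner, Pr\r{u}\v{s}a and Dlask~\cite{ri} extend it to general convex problems, for updates chosen in the relative interior of the set of block optimizers.

We take from these works the idea that a monotone chain of finite sets must stall. Sets of nearly optimal labels are also standard~\cite{vac,mplppp}. The new step is to let the threshold decay geometrically, which keeps the chain monotone while the dual is still increasing and so removes the second stage.

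Vor\'a\v{c}ek and Werner~\cite{vw} use a different tool, an exponentially weighted sum of the sorted costs. For diffusion and max-marginal averaging they prove convergence of the iterates themselves, with an $O(1/\eps)$ iteration bound. Their update is a special case of the relative interior rule. MPLP++ does not obey that rule (see Example~\ref{ex}), so the general convergence theorems of~\cite{ri,vw} do not apply to it directly.

\section{Preliminaries}

\paragraph{Notation}
Let $(\V,\E)$ be a finite undirected graph and $\Y$ a finite label set. Each edge is written $uv$, with a fixed order of its nodes. Put $\I=(\V\times\Y)\cup(\E\times\Y^2)$. We call $(u,s)\in\I$ a \emph{label} of $u$, and $(uv,s,t)\in\I$ a \emph{pair} of $uv$ with \emph{ends} $(u,s)$ and $(v,t)$. A cost vector $\theta\in\mathbb{R}^\I$ has coordinates $\theta_u(s)$ and $\theta_{uv}(s,t)$. MAP inference asks for the minimum $E^*$ of the energy
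\[
E(y|\theta)=\sum_{u\in\V}\theta_u(y_u)+\sum_{uv\in\E}\theta_{uv}(y_u,y_v),\qquad y\in\Y^\V .
\]

\paragraph{Dual Problem}
Minimizing each term separately gives the bound
\[
D(\theta):=\sum_{u\in\V}\min\theta_u+\sum_{uv\in\E}\min\theta_{uv}\ \le\ E^* .
\]
Dual solvers raise $D$ by \emph{reparametrizations}, which change $\theta$ but preserve the energy of every labelling. The \emph{slack} of a label or pair is its excess over the local minimum:
\[
\sigma_u(s):=\theta_u(s)-\min\theta_u,\qquad
\sigma_{uv}(s,t):=\theta_{uv}(s,t)-\min\theta_{uv}.
\]
The slacks of a cost vector $\theta'$ are denoted by $\sigma'$.

\section{Dual Block-Coordinate Ascent}

An update of the edge $uv$ redistributes the aggregated cost
\[
g(s,t):=\theta_u(s)+\theta_{uv}(s,t)+\theta_v(t).
\]
MPLP gives the two nodes the costs
\begin{equation}\tag{$\M$}
\theta^\M_u(s):=\tfrac12\min_t g(s,t),\qquad
\theta^\M_v(t):=\tfrac12\min_s g(s,t).
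\end{equation}
MPLP++ instead replaces $\theta$ by the vector $\theta'$ with
\begin{equation}\tag{$\mathcal{H}$}\label{eq:H}
\begin{aligned}
\theta'_v(t)&:=\min_s\,[\,g(s,t)-\theta^\M_u(s)\,],\\
\theta'_u(s)&:=\min_t\,[\,g(s,t)-\theta'_v(t)\,],\\
\theta'_{uv}(s,t)&:=g(s,t)-\theta'_u(s)-\theta'_v(t),
\end{aligned}
\end{equation}
and all other costs unchanged. This is the update of~\cite{mplppp}, after cancelling the terms that appear there both inside and outside a minimum. By the last line it is a reparametrization.

An \emph{iteration} updates every edge once. The order is arbitrary and may differ from one iteration to the next. Updates of disjoint edges commute, so this includes the parallel processing of matchings proposed in~\cite{mplppp}. We write $\theta^i$ for the costs after $i$ iterations.

\section{Theoretical Analysis}

\paragraph{Arc-Consistency}
We use the notions of~\cite{mplppp}, with subsets of $\I$ in place of binary vectors.

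\begin{definition}
A set $A\subseteq\I$ is \emph{consistent on} $uv$ if the labels of $u$ and $v$ in $A$ are exactly the ends of the pairs of $uv$ in $A$. It is \emph{arc-consistent} if it is consistent on every edge.
\end{definition}

\begin{definition}
The \emph{tolerance factor} $\eps(\theta)$ is the least $\tau\ge0$ for which some arc-consistent set contains a label of every node and has all its slacks at most $\tau$. The costs $\theta$ are in \emph{node-edge agreement} if $\eps(\theta)=0$.
\end{definition}

The least value exists because there are finitely many sets and $\I$ itself is arc-consistent. Requiring a label of every node excludes the empty set, as is implicit in~\cite{mplppp}. As there, \emph{convergence to node-edge agreement} means $\eps(\theta^i)\to0$.

\paragraph{Convergence of MPLP++}
We prove Theorem~1 of~\cite{mplppp} in a quantitative form.

\begin{theorem}\label{thm:main}
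Let $N=|\I|$ and $K=N|\E|$. For all initial costs $\theta^0\in\mathbb{R}^\I$ and all $i\ge0$, the MPLP++ iterates satisfy
\begin{equation}\label{eq:main}
\eps(\theta^i)\ \le\ 4^{K}\bigl(D(\theta^{i+N})-D(\theta^i)\bigr).
\end{equation}
In particular, MPLP++ converges to node-edge agreement.
\end{theorem}

When~\eqref{eq:main} is summed over $i$, the improvement of each iteration is counted at most $N$ times. Thus
\[
\sum_{i\ge0}\eps(\theta^i)\le N4^K\bigl(E^*-D(\theta^0)\bigr),
\]
and on a given instance only $O(1/\eta)$ iterates have a tolerance factor above $\eta>0$.

\subsection{Analysis of a Single Update}

Let $\theta'$ arise from $\theta$ by the update~\eqref{eq:H} of the edge $uv$, and let $\delta=D(\theta')-D(\theta)$. The first lemma says that small slacks after the update come from small slacks before it, and that after the update every label has a partner at least as good as itself.

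\begin{lemma}\label{lem:slack}
We have $\delta\ge0$, and the following hold.
\begin{itemize}
\item[\rm(a)] For all $s,t\in\Y$,
\[
\sigma_u(s)+\sigma_{uv}(s,t)+\sigma_v(t)=\sigma'_u(s)+\sigma'_{uv}(s,t)+\sigma'_v(t)+\delta .
\]
\item[\rm(b)] For every $s$ there is a $t$ with $\sigma'_{uv}(s,t)+\sigma'_v(t)\le\sigma'_u(s)$, and for every $t$ there is an $s$ with $\sigma'_{uv}(s,t)+\sigma'_u(s)\le\sigma'_v(t)$.
\end{itemize}
\end{lemma}

\begin{definition}
The set $\A^\tau(\theta)\subseteq\I$ consists of all labels of slack at most $\tau$, together with all pairs of slack at most $\tau$ whose two ends are among these labels.
\end{definition}

\begin{lemma}\label{lem:sets}
If $\tau\ge\delta$, then $\A^\tau(\theta')$ is consistent on $uv$ and $\A^\tau(\theta')\subseteq\A^{4\tau}(\theta)$.
\end{lemma}

The condition on the ends of a pair is needed even when $\tau=\delta=0$.

\begin{example}\label{ex}
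On a single edge with $\Y=\{1,2\}$, the update~\eqref{eq:H} maps
\[
\theta_u=\theta_v=(0,0),\ \ \theta_{uv}=\begin{pmatrix}0&2\\2&2\end{pmatrix}
\quad\text{to}\quad
\theta'_u=\theta'_v=(0,1),\ \ \theta'_{uv}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The dual stays at its optimum $0$, yet the pair $(2,2)$ becomes a new local minimizer. So the update does not land in the relative interior of the optimal set. Moreover, the set of \emph{all} local minimizers need not be contained in its predecessor when the dual is constant, contrary to what is stated in~\cite[Lemma~B.8]{mplppp}. The set $\A^0(\theta')$ omits the new pair, since its ends are not optimal.
\end{example}

\paragraph{Other Updates}
The proofs use only that the update redistributes $g$ and satisfies
\begin{equation}\label{eq:dom}
\theta'_u\ge\theta^\M_u,\qquad \theta'_v\ge\theta^\M_v,\qquad \theta'_{uv}\ge0 .
\end{equation}
For MPLP++ this is the dominance over MPLP observed in~\cite[Proposition~2]{mplppp}, which we verify again below. Theorem~\ref{thm:main} therefore holds for MPLP and for every BCA-update dominating it, even if the rule is discontinuous or changes from step to step.

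\section{Conclusions and Outlook}

Convergence of MPLP++ to node-edge agreement follows from the inequalities~\eqref{eq:dom} and a count of how often a finite set can shrink. The constant in~\eqref{eq:main} is exponential in the model size and we have not tried to optimize it, so it does not explain the practical speed of the solver. Like Theorem~1 of~\cite{mplppp}, our theorem does not assert that the vectors $\theta^i$ converge. It would be interesting to know whether they do, as is the case for diffusion~\cite{vw}.

\appendix

\section{Formal Proofs}\label{sec:proofs}

\paragraph{Proof of Lemma~\ref{lem:slack}.}
We first check~\eqref{eq:dom}. Each of $\theta^\M_u(s)$ and $\theta^\M_v(t)$ is at most $g(s,t)/2$. So $g(s,t)-\theta^\M_u(s)\ge\theta^\M_v(t)$, which gives $\theta'_v\ge\theta^\M_v$. The definition of $\theta'_v$ yields $g(s,t)-\theta'_v(t)\ge\theta^\M_u(s)$, which gives $\theta'_u\ge\theta^\M_u$. The definition of $\theta'_u$ yields $\theta'_{uv}\ge0$.

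Let $m=\min g$. By~\eqref{eq:dom}, the functions $\theta'_u$, $\theta'_{uv}$, $\theta'_v$ are bounded below by $m/2$, $0$, $m/2$ respectively. At a minimizer of $g$ they add up to $m$, so these bounds are their minima. Hence
\[
\delta=m-(\min\theta_u+\min\theta_{uv}+\min\theta_v)\ge0,
\]
and both sides of~(a) equal $g(s,t)-m+\delta$.

For~(b), given $s$, let $t$ minimize $g(s,\cdot)$. Then
\begin{align*}
\sigma'_u(s)+\sigma'_{uv}(s,t)+\sigma'_v(t)&=g(s,t)-m=2\theta^\M_u(s)-m\\
&\le2\theta'_u(s)-m=2\sigma'_u(s).
\end{align*}
The second half of~(b) follows in the same way, since~\eqref{eq:dom} is symmetric in $u$ and $v$. \qed

\paragraph{Proof of Lemma~\ref{lem:sets}.}
Put $A=\A^\tau(\theta')$. By definition, $A$ contains the ends of each of its pairs. By Lemma~\ref{lem:slack}(b), each label of $u$ or $v$ in $A$ is an end of a pair of $uv$ in $A$. So $A$ is consistent on $uv$.

Consequently, each element of $A$ belonging to $u$, $v$ or $uv$ lies in a triple $(u,s)$, $(uv,s,t)$, $(v,t)$ contained in $A$. By Lemma~\ref{lem:slack}(a), the slacks of this triple in $\theta$ sum to at most $3\tau+\delta\le4\tau$. They are non-negative, so each is at most $4\tau$. All other elements of $A$ have the same slack in $\theta$ as in $\theta'$. Thus every element of $A$ has slack at most $4\tau$ in $\theta$. As $A$ contains the ends of its pairs, $A\subseteq\A^{4\tau}(\theta)$. \qed

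\paragraph{Proof of Theorem~\ref{thm:main}.}
The $N$ iterations from $\theta^i$ to $\theta^{i+N}$ consist of $K$ updates. Let $\theta^{(k)}$ be the costs after the first $k$ of them, and put
\[
\Delta=D(\theta^{i+N})-D(\theta^i),\qquad
\tau_k=4^{K-k}\Delta,\qquad
A_k=\A^{\tau_k}(\theta^{(k)}).
\]
No update decreases $D$, so the $k$-th one improves it by at most $\Delta\le\tau_k$. By Lemma~\ref{lem:sets}, $A_k$ is consistent on the edge of the $k$-th update, and
\[
\I\supseteq A_0\supseteq A_1\supseteq\dots\supseteq A_K .
\]
Each $A_k$ contains a label of every node, namely one of slack zero. Therefore at most $N-1$ of the inclusions are strict, and in one of the $N$ iterations no update changes the set. That iteration updates every edge, so the set is arc-consistent. It is contained in $A_0$, so its slacks in $\theta^i$ are at most $\tau_0=4^K\Delta$. This proves~\eqref{eq:main}.

Finally, the sequence $D(\theta^i)$ is non-decreasing and bounded above by $E^*$. It converges, and so the right-hand side of~\eqref{eq:main} tends to zero. \qed

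\end{document}
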